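\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}_Q}

\title{A Short Proof of the Minimax Rates\\ for Classification under Covariate-Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{transfer learning}, a classifier meant for a target distribution $Q$ is trained partly on data from a source distribution $P$. For nonparametric classification under \emph{covariate-shift}, Kpotufe and Martinet determined the minimax excess error in terms of the two sample sizes and a \emph{transfer-exponent} $\gamma$, and showed that $k$-NN on the pooled sample attains it.

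We give a short proof of both their lower and upper-bounds, for the same classes, the same classifier and all $\gamma\in[0,\infty]$. The lower-bound uses one construction for all regimes: the target sits on a finite grid, and the source hides its mass half a step away. The upper-bound counts the sample points in a single ball around the query, and needs no bound on the regression error. The only result we quote is Hoeffding's inequality. The same argument yields their adaptive rates, without the VC assumption.
\end{abstract}

\section{Introduction}

Suppose that we hold $n_P$ labeled points from a \emph{source} $P$ and $n_Q$ from a \emph{target} $Q$, and wish to classify well under $Q$. Under \emph{covariate-shift}, the label depends on the covariate in the same way in both populations, so source data help to the extent that they fall where $Q$ has mass. How many target labels is the source sample worth?

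Kpotufe and Martinet \cite{KM} answered this through the \emph{transfer-exponent} $\gamma$: a ball of radius $s$ should have source mass at least a constant times $s^\gamma$ times its target mass. Their main result (Theorems 1 and 2 of \cite{KM}) is that the minimax excess error is of order
\begin{equation}\label{eq:rate}
\Big(n_P^{\,d_0/(d_0+\gamma/\alpha)}+n_Q\Big)^{-(\beta+1)/d_0},
\end{equation}
up to a logarithm in one corner case. Here $\alpha$ and $\beta$ measure smoothness and noise. In dimension $d$, one has $d_0=2+d/\alpha$ if target balls have mass bounded below, and $d_0=2+\beta+d/\alpha$ if only the covering numbers of the target support are controlled.

Our aim is a simple proof of this result. It rests on the observation that, at scale $s$, the pooled sample is guaranteed to be worth about $n_Ps^\gamma+n_Q$ target points. The lower-bound uses this quantity just below a critical scale, and the upper-bound uses it above that scale. The two sample sizes are thus combined only once, in Lemma \ref{lem:scale}.

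\subsection*{Detailed Results and Related Work}

A first line of work proves the upper-bound through the \emph{regression} error of $k$-NN. In \cite{KM}, the data are split into $k$ batches, and the $k$ neighbors are compared with the nearest points of the batches (the \emph{implicit 1-NNs}, after \cite{GKKW}). The error is then broken into three terms. The expected 1-NN distance is estimated separately in each regime, and further lemmas balance the powers of $\lfloor n_P/k\rfloor$ and $\lfloor n_Q/k\rfloor$. Fujikawa et al.\ \cite{FASF} extend this scheme to a finer measure of shift. We need none of these steps.

Another line of work changes the estimator or the setting. Galbraith and Kpotufe \cite{GK} obtain the covering-number rate for dyadic trees on a cube, under an averaged transfer-exponent. Reeve, Cannings and Samworth \cite{RCS} treat a broader model on $\mathbb{R}^d$, up to logarithmic factors. Regression is studied in \cite{PMW,Z}. These results are stronger in other directions, but they do not give \eqref{eq:rate} for pooled $k$-NN on a general metric space.

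Our upper-bound combines known ideas. Bounding the error at a fixed query by a count of nearby points and Hoeffding's inequality is the method of Chaudhuri and Dasgupta \cite{CD}. The ball in which we count is essentially the \emph{vicinity set} of \cite{FASF}. Regions of low mass are set aside in one-sample analyses such as \cite{GKM,ZL}, and bounding their mass by a cover is classical \cite{KP,GKKW}. What we add is that, for this ball, the two samples enter only through the expected count, so that one short tail estimate handles every $\gamma$ and both regimes. Our treatment of the adaptive rule is close to that of Balsubramani et al.\ \cite{BDFM}.

Finally, the lower-bound of \cite{KM} builds piecewise constant densities on nested cubes, following \cite{AT}, and applies the Varshamov--Gilbert bound and a Fano-type theorem, in three cases. We keep two of its ideas: spare source mass is put where labels are pure noise, and the support is shrunk to meet prescribed constants. We replace the densities by atoms on a grid and one translate of them, which covers all cases at once. Hard instances with light atoms and one heavy atom go back to \cite{EHKV}, and appear in transfer learning in \cite{HK}. The testing step is Assouad's argument \cite{A,T}, which we write out.

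\section*{Paper Outline}
Section \ref{sec:prelim} recalls the setting of \cite{KM}, and Section \ref{sec:results} states the theorems. The lower-bound is proved in Section \ref{sec:lower}, and the oracle and adaptive upper-bounds in Section \ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributions and Classifiers}
Let $(\X,\rho)$ be a compact metric space with closed balls $B(x,s)$. We rescale $\rho$ so that $\X$ has diameter $1$; among the class parameters of \cite{KM}, this affects only $C_\alpha$. The distributions $P,Q$ on $\X\times\{0,1\}$ have marginals $P_X,Q_X$ and a common regression function $\eta(x)=\E[Y\mid X=x]$. The support of $Q_X$ is denoted $\X_Q$, and has $Q_X$-mass $1$.

The learner sees $n_P$ draws from $P$ and $n_Q$ draws from $Q$, all independent, where $n\doteq n_P+n_Q\ge1$. We write $\Prob,\E$ for the law of this sample, and $\E_Q$ for integration against $Q_X$. With the \emph{margin} $g\doteq|\eta-1/2|$ and the Bayes classifier $h^*\doteq\one\{\eta\ge1/2\}$, the \emph{excess error} of a classifier $h$ is
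\[
\Err(h)\doteq Q(h(X)\ne Y)-Q(h^*(X)\ne Y)=2\,\E_Q\big[g\,\one\{h\ne h^*\}\big].
\]

\subsection{Transfer-exponent and Classification Regimes}

\begin{definition}[Transfer-exponent]
The pair $(P,Q)$ has transfer-exponent $\gamma\in[0,\infty]$, with constant $C_\gamma\in(0,1]$, if for $Q_X$-almost every $x$,
\begin{equation}\label{eq:transfer}
P_X(B(x,s))\ge C_\gamma\, s^\gamma\, Q_X(B(x,s))\qquad\text{for all } s\in(0,1].
\end{equation}
We set $s^\infty\doteq0$, so the condition is void when $\gamma=\infty$.
\end{definition}

\begin{definition}[Transfer classes]
Fix $\gamma$ and $C_\gamma$, as well as $\alpha\in(0,1]$, $\beta\in[0,\infty)$, $d\ge1$ and $C_\alpha,C_\beta,C_d>0$. The class $\T$ consists of the pairs $(P,Q)$ that satisfy \eqref{eq:transfer}, the smoothness and noise conditions
\[
|\eta(x)-\eta(y)|\le C_\alpha\,\rho(x,y)^\alpha\quad(x,y\in\X),\qquad
Q_X(0<g\le t)\le C_\beta\, t^\beta\quad(t>0),
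\]
and a fixed one of the following two conditions.
\begin{itemize}
\item[] \emph{(DM)} $Q_X(B(x,s))\ge C_d\,s^d$ for all $x\in\X_Q$ and $s\in(0,1]$, where $C_d\le1$. In this regime, $d_0\doteq2+d/\alpha$.
\item[] \emph{(BCN)} For all $s\in(0,1]$, $\X_Q$ is covered by at most $C_d\,s^{-d}$ balls of radius $s$, where $C_d\ge1$. In this regime, $d_0\doteq2+\beta+d/\alpha$.
\end{itemize}
\end{definition}

\subsection{Effective Sample Size}
Define the \emph{effective sample size} and the \emph{critical scale} as
\[
N\doteq\max\Big\{n_P^{\,d_0/(d_0+\gamma/\alpha)},\ n_Q\Big\},\qquad r\doteq N^{-1/(\alpha d_0)},
\]
where the first entry of the maximum is $1$ if $\gamma=\infty$. Then $1\le N\le n_P\vee n_Q$, and $N$ is within a factor $2$ of the sum in \eqref{eq:rate}.

\begin{lemma}[Combining the sample sizes]\label{lem:scale}
The quantity $n_Ps^\gamma+n_Q$ is at most $2N$ for $0<s\le r$, and at least $N$ for $r<s\le1$.
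\end{lemma}
\begin{proof}
Let $\gamma<\infty$. The larger of $n_Pr^\gamma/N=n_PN^{-(d_0+\gamma/\alpha)/d_0}$ and $n_Q/N$ equals $1$, and $s^\gamma$ is nondecreasing in $s$. If $\gamma=\infty$, the quantity is $n_Q\le N$, with equality when $r<1$.
\end{proof}

\section{Results Overview}\label{sec:results}
The theorems are numbered as in \cite{KM}. Constants $c,C>0$ may change from line to line, and depend only on the parameters of $\T$ and, where it appears, on $K$.

\subsection{Minimax Lower-Bounds}

\begin{theorem}[Lower-bounds]\label{thm:lower}
Let $(\X,\rho)=([0,1]^d,\|\cdot\|_\infty)$ for an integer $d\ge1$. Under \emph{(DM)}, assume either that $\alpha\beta<d$, or that $\alpha\beta=d$ and $C_\beta\ge2^d\big(2/(C_\alpha\wedge1)\big)^\beta$. Under \emph{(BCN)} there is no restriction. Every learner $\hat h$, even one that knows $P_X$ and $Q_X$, satisfies
\[
\sup_{(P,Q)\in\T}\E\,\Err(\hat h)\ge c\,N^{-(\beta+1)/d_0}.
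\]
\end{theorem}

The restrictions are those of \cite{KM}, with the value of $C_\beta$ at $\alpha\beta=d$ made explicit.

\subsection{Minimax Upper-Bounds}

\begin{definition}[$k$-NN]
For $1\le k\le n$, let $\hat\eta_k(x)$ be the mean label of the $k$ points of the pooled sample nearest to $x$, and let $\hat h_k\doteq\one\{\hat\eta_k\ge1/2\}$. Ties in distance are broken by any measurable rule that does not look at the labels.
\end{definition}

Set $\ell_n\doteq\log(2n)$ under (BCN) with $\alpha=d=1$, and $\ell_n\doteq1$ in every other case.

\begin{theorem}[Upper-bounds]\label{thm:upper}
Let $K\ge1$, and let $1\le k\le n$ satisfy $K^{-1}N^{2/d_0}\le k\le KN^{2/d_0}$. In both regimes,
\[
\sup_{(P,Q)\in\T}\E\,\Err(\hat h_k)\le C\,\ell_n\,N^{-(\beta+1)/d_0}.
\]
\end{theorem}

For example, $k=\lceil N^{2/d_0}\rceil\le n_P\vee n_Q$ is allowed with $K=2$. The logarithm in the corner case is also present in \cite{KM}.

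\subsection{Adaptive Upper-Bounds}

\begin{definition}[Adaptive NN]\label{def:adaptive}
Fix $V\ge1$, and set $k_0\doteq\lceil V\log(2n)\rceil$ and $u_j\doteq\sqrt{V/j}\,\log n$. Given $x$, try $j=k_0,2k_0,4k_0,\dots$, stop as soon as $|\hat\eta_j(x)-1/2|>u_j$ or $j>n/2$, and return $\hat h(x)\doteq\hat h_j(x)$. (If $k_0>n$, return any label.)
\end{definition}

\begin{theorem}[Adaptive rates]\label{thm:adaptive}
In both regimes, this classifier satisfies
\[
\sup_{(P,Q)\in\T}\E\,\Err(\hat h)\le C\,\ell_n\Big(\frac{k_0\log(2n)}{N}\Big)^{(\beta+1)/d_0}.
\]
\end{theorem}

\begin{remark}[No VC assumption]
Definition \ref{def:adaptive} restates Algorithm 1 of \cite{KM}. That algorithm tracks the largest lower endpoint $\hat\eta^-$ and the smallest upper endpoint $\hat\eta^+$ of the intervals $\hat\eta_j(x)\pm u_j$, and continues while $\hat\eta^-\le1/2\le\hat\eta^+$ and $j\le n/2$. It therefore stops at the same $j$. It then thresholds $\hat\eta_j(x)$, or $(\hat\eta^-+\hat\eta^+)/2$ if $\hat\eta^+<\hat\eta^-$. In the latter case exactly the last interval misses $1/2$, so both numbers give the same label. In \cite{KM}, $V$ is the VC-dimension of the balls of $\X$, assumed finite and known. Here $V=1$ works in every space.
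\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

We place a slightly biased coin at each point of a grid, with so little mass that the sample cannot reveal the sign of the bias. Condition \eqref{eq:transfer} forces the source to have mass near the grid. We supply it half a step away, where the coins are fair.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $C_\alpha\le1$ and $C_\gamma=C_d=1$, since this only shrinks $\T$. Write $\|\cdot\|$ for $\|\cdot\|_\infty$.

\paragraph{Parameters.}
Fix $\lambda\in(0,1/2]$, with $\lambda^\gamma\le1/2$ if $\gamma>0$. For a small constant $\kappa>0$ with $\kappa^{\alpha d_0}\le1/4$, define a step, a bias and a mass by
\[
\delta\doteq\kappa r,\qquad a\doteq C_\alpha\delta^\alpha/2,\qquad w\doteq\delta^{\alpha(d_0-2)}.
\]
Thus $w=\delta^d$ under (DM) and $w=\delta^{d+\alpha\beta}$ under (BCN). Let $L$ be the largest integer with
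\begin{equation}\label{eq:L}
L\delta\le\lambda\qquad\text{and}\qquad L^dw\le C_\beta\,a^\beta .
\end{equation}
Since $\delta\le\kappa$, we can fix $\kappa$, depending only on $\T$, so that $L\ge2$. Indeed, $w/a^\beta$ is a constant times a positive power of $\delta$, except under (DM) with $\alpha\beta=d$, where $2^dw\le C_\beta a^\beta$ is the hypothesis on $C_\beta$. As $2L$ violates \eqref{eq:L},
\begin{equation}\label{eq:mass}
L^dw\ge2^{-d}\min\{\lambda^dw\delta^{-d},\,C_\beta a^\beta\}\ge c\,\delta^{\alpha\beta}.
\end{equation}

\paragraph{Marginal $Q_X$.}
Let $Z\doteq\{0,\delta,\dots,(L-1)\delta\}^d$. Give mass $w$ to each point of $Z\setminus\{0\}$, and the rest to the origin. The origin has mass at least $w$, because $L^dw\le(L\delta)^d\le1$.

Condition (BCN) holds because $Z\subset[0,1/2]^d$, which is a union of $\lceil1/(2s)\rceil^d\le s^{-d}$ cubes of side at most $s$. Under (DM), let $x\in Z$. If $s\ge L\delta$, then $B(x,s)$ has mass $1$. Otherwise it contains at least $(\lfloor s/\delta\rfloor+1)^d\ge(s/\delta)^d$ points of $Z$, and so has mass at least $s^d$.

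\paragraph{Marginal $P_X$.}
Let $Q'$ be the translate of $Q_X$ by $(\delta/2,0,\dots,0)$, and set
\[
P_X\doteq\delta^\gamma Q_X+(1-\delta^\gamma)\,Q'.
\]
Condition \eqref{eq:transfer} is clear if $\gamma\in\{0,\infty\}$. Otherwise let $B=B(x,s)$ with $x\in Z$. If $s\le\delta$, then $P_X(B)\ge\delta^\gamma Q_X(B)\ge s^\gamma Q_X(B)$. If $s\ge\lambda$, then $P_X(B)=1$.

For $\delta<s<\lambda$, cut $B\cap Z$ into slices, all of the same cardinality, according to the first coordinate. The translation can push only the rightmost slice out of $B$, and only if it lies strictly to the right of $x$. Such a slice misses the origin, so it weighs no more than the slice through $x$. Hence $Q'(B)\ge Q_X(B)/2$, and $P_X(B)\ge Q_X(B)/2\ge s^\gamma Q_X(B)$.

\paragraph{Conditional Distributions.}
For $\sigma\in\{-1,1\}^{Z\setminus\{0\}}$, let
\[
\eta_\sigma(x)\doteq\frac12+a\sum_{z\in Z\setminus\{0\}}\sigma_z\Big(1-\frac{2\|x-z\|}{\delta}\Big)_+ .
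\]
The summands are $(2/\delta)$-Lipschitz and are nonzero on disjoint open cubes. So their sum is $(2/\delta)$-Lipschitz, with values in $[-1,1]$. Therefore $\eta_\sigma$ takes values in $[0,1]$, and
\[
|\eta_\sigma(x)-\eta_\sigma(y)|\le2a\min\{1,\|x-y\|/\delta\}\le C_\alpha\|x-y\|^\alpha .
\]
We have $\eta_\sigma(z)=1/2+a\sigma_z$ on $Z\setminus\{0\}$, and $\eta_\sigma=1/2$ at every other atom of $P_X$ and $Q_X$. The noise condition thus follows from the second inequality in \eqref{eq:L}. So each $\sigma$ defines a pair in $\T$, and all these pairs have the same marginals. Let $\Pi_\sigma$ be the law of the sample; these laws live on a common finite set.

\paragraph{Testing One Sign.}
Let $\sigma,\sigma'$ differ only at $z$. For a single observation whose marginal has mass $v$ at $z$, the two laws $\pi,\pi'$ have affinity
\[
\textstyle\sum\sqrt{\pi\pi'}=1-v+v\sqrt{1-4a^2}\ge1-4a^2v .
\]
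Here $v=\delta^\gamma w$ for the source and $v=w$ for the target. Affinities multiply over independent observations, and $4a^2w\le\delta^{\alpha d_0}\le1/(4N)$. So, by Lemma \ref{lem:scale},
\[
\textstyle\sum\sqrt{\Pi_\sigma\Pi_{\sigma'}}\ge1-4a^2w\,(n_P\delta^\gamma+n_Q)\ge1/2 .
\]
Every value of $\hat h(z)$ disagrees with the Bayes classifier under one of $\sigma,\sigma'$. By Cauchy--Schwarz, the two probabilities of disagreement add up to at least
\[
\sum\min(\Pi_\sigma,\Pi_{\sigma'})\ge\frac{\big(\sum\sqrt{\Pi_\sigma\Pi_{\sigma'}}\big)^2}{\sum\max(\Pi_\sigma,\Pi_{\sigma'})}\ge\frac18 .
\]

\paragraph{Concluding.}
Draw $\sigma$ uniformly. At each of the $L^d-1\ge L^d/2$ points of $Z\setminus\{0\}$, the learner disagrees with the Bayes classifier with probability at least $1/16$, at a cost of $2aw$. By \eqref{eq:mass}, its average excess error is at least
$aL^dw/16\ge c\,\delta^{\alpha(\beta+1)}$, which is a constant times $N^{-(\beta+1)/d_0}$.
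\end{proof}

\section{Upper-bound Analysis}\label{sec:upper}

Fix $(P,Q)\in\T$. We may assume that $C_\alpha\ge1$, since this only enlarges $\T$. The noise condition will be used in the form
\begin{equation}\label{eq:noise}
\E_Q\big[g\,\one\{g\le t\}\big]\le C_\beta\,t^{\beta+1}\qquad(t>0).
\end{equation}
We also use Hoeffding's inequality \cite{H}: the mean of $j$ independent $[0,1]$-valued variables falls below its expectation by $u>0$ or more with probability at most $e^{-2ju^2}$.

The neighbors of $x$ only have to lie where $\eta$ stays well on the correct side of $1/2$. Accordingly, let
\[
s_t\doteq\Big(\frac{t}{2C_\alpha}\Big)^{1/\alpha},\qquad B_x\doteq B(x,s_{g(x)}),
\]
so that $|\eta-\eta(x)|\le g(x)/2$ on $B_x$. The measure $\mu\doteq n_PP_X+n_QQ_X$ gives the expected number of sample points in a set. We call $x$ \emph{sparse} if it belongs to
\[
S_k\doteq\{x:\mu(B_x)<2k\}.
\]
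The next two lemmas say that the vote is reliable outside $S_k$, and that we can afford to be wrong on all of $S_k$.

\begin{lemma}[Reliable votes]\label{lem:vote}
Let $x\notin S_k$ with $g(x)>0$, and let $G$ be the event that $B_x$ contains at least $k$ sample points. Put $M_j\doteq\operatorname{sign}(\eta(x)-1/2)\cdot(\hat\eta_j(x)-1/2)$. For $1\le j\le k$ and $u>0$,
\[
\Prob(G^c)\le e^{-k/8},\qquad \Prob\big(G\cap\{M_j\le g(x)/2-u\}\big)\le e^{-2ju^2}.
\]
\end{lemma}
\begin{proof}
The number $\nu$ of sample points in $B_x$ is a sum of independent indicators, whose means $p_i$ add up to $\mu(B_x)\ge2k$. By Markov's inequality,
\[
\Prob(\nu<k)\le2^k\,\E\,2^{-\nu}=2^k\prod_i(1-p_i/2)\le(2/e)^k\le e^{-k/8}.
\]
Now condition on all the covariates. The labels are then independent with means $\eta(X_i)$, whichever sample they come from. On $G$, the $j$ nearest neighbors of $x$ lie in $B_x$, so $M_j$ has conditional mean at least $g(x)/2$. Apply Hoeffding's inequality.
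\end{proof}

\begin{lemma}[Cost of sparse points]\label{lem:sparse}
Let $K\ge1$, $N^{-1/d_0}\le\epsilon\le1$ and $k\le KN\epsilon^{d_0-2}$. Then
$\E_Q[g\,\one_{S_k}]\le C\,\ell_n\,\epsilon^{\beta+1}$.
\end{lemma}

Lemma \ref{lem:sparse} involves no sampling, and is proved in Section \ref{sec:sparse}.

\subsection{Proof of Theorem \ref{thm:upper}}
Let $x\notin S_k$ with $g(x)>0$. If $\hat h_k(x)\ne h^*(x)$, then $M_k\le0$. Lemma \ref{lem:vote}, with $j=k$ and $u=g(x)/2\le1/4$, gives
\[
\Prob\big(\hat h_k(x)\ne h^*(x)\big)\le e^{-k/8}+e^{-kg(x)^2/2}\le2e^{-kg(x)^2/2}.
\]
By Fubini's theorem,
\[
\E\,\Err(\hat h_k)\le2\,\E_Q[g\,\one_{S_k}]+4\,\E_Q\big[g\,e^{-kg^2/2}\big].
\]
The first term is at most $C\ell_nN^{-(\beta+1)/d_0}$, by Lemma \ref{lem:sparse} with $\epsilon=N^{-1/d_0}$. For the second, let $\xi$ be a standard exponential variable, so that $e^{-kg^2/2}=\Prob_\xi(g\le\sqrt{2\xi/k})$. Applying \eqref{eq:noise} for each value of $\xi$,
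\[
\E_Q\big[g\,e^{-kg^2/2}\big]\le C_\beta\,\E_\xi\big[(2\xi/k)^{(\beta+1)/2}\big]=C\,k^{-(\beta+1)/2}\le C\,N^{-(\beta+1)/d_0}.
\]
This proves the theorem. \qed

\subsection{Bounding the Cost of Sparse Points}\label{sec:sparse}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Discard the $Q_X$-null set of points that lie outside $\X_Q$ or violate \eqref{eq:transfer}. Let $A_t\doteq S_k\cap\{g>t\}$, which is empty for $t\ge1/2$. For any $t_0>0$ we have $g\le g\one\{g\le2t_0\}+2(g-t_0)_+$, so \eqref{eq:noise} gives
\begin{equation}\label{eq:layer}
\E_Q[g\,\one_{S_k}]\le C_\beta(2t_0)^{\beta+1}+2\int_{t_0}^\infty Q_X(A_t)\,dt .
\end{equation}
Let $t>2C_\alpha\epsilon$ and $x\in A_t$. Then $r<s_t\le1$ and $B(x,s_t)\subset B_x$. By \eqref{eq:transfer} and Lemma \ref{lem:scale},
$C_\gamma N\,Q_X(B(x,s_t))\le\mu(B(x,s_t))<2k$. Hence
\begin{equation}\label{eq:light}
Q_X(B(x,s_t))<p,\qquad\text{where } p\doteq(2K/C_\gamma)\,\epsilon^{d_0-2}.
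\end{equation}

\emph{Under (DM)}, we have $d_0-2=d/\alpha$, and \eqref{eq:light} forces $C_ds_t^d<p$. This is the inequality
\[
t<t_0\doteq2C_\alpha\Big(\frac{2K}{C_\gamma C_d}\Big)^{\alpha/d}\epsilon .
\]
Since $t_0>2C_\alpha\epsilon$, the integral in \eqref{eq:layer} vanishes for this $t_0$, and we are done.

\emph{Under (BCN)}, we have $d_0-2=\beta+d/\alpha$. Cover $\X_Q$ by at most $C_d(2/s_t)^d$ balls of radius $s_t/2$. A ball of the cover that contains some $x\in A_t$ lies inside $B(x,s_t)$, so its mass is less than $p$. Therefore
\[
Q_X(A_t)\le C_d(2/s_t)^d\,p=C\,\epsilon^\beta\,(t/\epsilon)^{-d/\alpha}.
\]
With $t_0\doteq2C_\alpha\epsilon$, the integral in \eqref{eq:layer} is at most $C\epsilon^{\beta+1}\int_1^{1/\epsilon}v^{-d/\alpha}\,dv$. The last integral is at most $\alpha/(d-\alpha)$ if $\alpha<d$, and equals $\log(1/\epsilon)\le\log n$ if $\alpha=d=1$.
\end{proof}

The proof of the minimax theorem is now complete.

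\subsection{Proof of Theorem \ref{thm:adaptive}}
Let $\Lambda\doteq k_0\log(2n)$ and $\epsilon\doteq(\Lambda/N)^{1/d_0}$. We may assume that $n\ge2$ and $\epsilon\le1$, as otherwise the bound is trivial. Then $\Lambda\ge k_0\ge1$ and $\Lambda\ge V\log^2n$. Pick $k\in\{k_0,2k_0,4k_0,\dots\}$ with
\[
\Lambda\epsilon^{-2}\le k<2\Lambda\epsilon^{-2}=2N\epsilon^{d_0-2}.
\]
Then $u_k\le\epsilon$. By Lemma \ref{lem:sparse} and \eqref{eq:noise}, the set $S_k\cup\{g\le4\epsilon\}$ contributes at most $C\ell_n\epsilon^{\beta+1}$ to the excess error.

Let $x$ lie outside this set; in particular $2k\le\mu(B_x)\le n$. By Lemma \ref{lem:vote}, we have $M_j>2\epsilon-u_j$ for all $j\le k$, except with probability
\[
e^{-k/8}+ke^{-2V\log^2n}\le e^{-(\log^2n)/8}+ne^{-2\log^2n}\le C\,n^{-(\beta+1)/d_0}\le C\,\epsilon^{\beta+1}.
\]
When these inequalities hold, $M_j>-u_j$ for all $j\le k$, and $M_k>u_k$. The rule therefore stops at some $j\le k\le n/2$ with $M_j>u_j$, and returns $h^*(x)$. Integrating over $x$ finishes the proof. \qed

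\section*{Final Remarks}
Both bounds come from the function $n_Ps^\gamma+n_Q$. The transfer-exponent guarantees this much data per unit of target mass at scale $s$, and the translated grid shows that the source can withhold everything else.

Our hard instances are discrete, whereas those of \cite{KM} have Lebesgue densities. The classes in Theorem \ref{thm:lower} allow both, but a lower-bound over distributions with densities, or with supports of prescribed dimensions, calls for their constructions. We have not revisited their results on active sampling of target labels.

\end{document}
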